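# Accuracy of two-measurement stochastic approximation when the noise depends on the perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smooth function of $q$ variables, satisfying a one-point strong convexity condition, is measured with additive noise at two points per iteration. The theory of SPSA under arbitrary noise requires the noise to be independent of the current perturbation. We assume instead that changing the perturbation raises the probability of a noise event from $p$ to at most $p+\psi(p)$, where $\psi$ is any given continuous, concave, nondecreasing function. When the difference of the two noises is bounded by $\sigma$, we find the minimax error after $n\ge Cq\ln^2(2+1/\sigma)$ iterations, up to a factor independent of $n$, $q$, $\sigma$ and $\psi$. It tends to zero if and only if $\psi(0)=0$. For unbounded noise we give a necessary and sufficient tail condition for uniform consistency. Under a moment bound alone, every nonzero $\psi$ makes uniform consistency impossible.

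**Key–Words:** Stochastic optimization, SPSA, Arbitrary noise, Dependent noise, Order statistics, Minimax rate

## 1 Introduction

A function can be minimized from measurements whose errors are biased, correlated, or not random at all. The tool is a random trial perturbation, as in simultaneous perturbation stochastic approximation (SPSA). The method rests on the assumption that the noise is independent of the current perturbation.

This assumption can fail. The perturbation may affect the sensor, an opponent may partly guess it, or the random generator may be imperfect. Even slight dependence can bias the usual gradient estimate, and a noise that knows the perturbation exactly can disguise one function as another.

We determine the attainable accuracy over the whole range from independence to complete knowledge, for smooth functions observed with bounded additive noise. Independence turns out to be unnecessary. For example, the minimum point can be found consistently even if the noise is told the sign of every perturbation through a channel that errs only with probability $0.01$. The rate is then logarithmic, and no algorithm does better. One formula gives the minimax error for every degree of dependence and every dimension.

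### 1.1 Previous Experience

Randomized algorithms with one or two measurements, and their behaviour under arbitrary noise, are treated in [2, 3, 4]. Our starting point is the paper of Granichin and Vakhitov [1], which asks how far the two-measurement method can be applied. It keeps independence and bounds a moment of order $\rho\in(1,2]$ of the difference of the two noises.

For noise independent of the perturbation, with a bounded second moment, the error $(q^2/n)^{(\gamma-1)/(2\gamma)}$ is attained for smoothness $\gamma$ in [5]. Matching lower bounds appear in [6, 7], and [7] also studies admissible noise levels. For completely adversarial errors in convex optimization, thresholds up to logarithmic factors are given in [8]. These are the two ends of our scale. We know of no minimax result covering the range between them.

The case of bounded likelihood ratios corresponds to Rosenbaum's sensitivity model for observational studies [9]. Howard and Pimentel [10] showed that a test using extreme ranks can withstand every fixed ratio when the errors are normal. Thus it is known that tails carry information which survives dependence.

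Inequalities of our type, and their iteration, are standard in differential privacy [11]. Our least favourable noise is related to the canonical noise of [12]. Our lower bound uses a public guess that is updated only when it is badly wrong, as in [13], together with an information inequality in the style of [14]. The gradient fit is analysed by the small-ball method [15].

Sections 2 and 3 give the problem and the algorithm. Section 4 states the results and Section 5 proves them.

## 2 The Problem Statement and Main Assumptions

At iteration $t=1,\dots,n$ an algorithm chooses a pair $\mathbf x_t=(x_t^+,x_t^-)$ of points in $\mathbb R^q$ and observes
$$y_t^\pm=f(x_t^\pm)+v_t^\pm .$$
This is the basic observation model of [1]. We do not treat its more general random function $F(x,w)$. As in [1], the size of the noise is restricted only through $v_t=v_t^+-v_t^-$.

Fix $\gamma\ge2$ and $0<\mu<M$, and put $l=\lceil\gamma\rceil-1$. The symbol $\|\cdot\|$ is the Euclidean or the corresponding operator norm, and $\|X\|_{L^r}=(\mathrm E|X|^r)^{1/r}$. Unless stated otherwise, the positive constants $c,C$ depend only on $\gamma,\mu,M$.

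**A.1** There is a point $\theta_\star$ with $\|\theta_\star\|\le1$ such that
$$\langle x-\theta_\star,\nabla f(x)\rangle\ge\mu\|x-\theta_\star\|^2\quad\forall x\in\mathbb R^q.$$

**A.2** For all $x,y\in\mathbb R^q$,
$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|,\qquad \|D^lf(x)-D^lf(y)\|\le M\|x-y\|^{\gamma-l}.$$

The noise source knows $f$, the algorithm and the whole past, including all earlier random choices. Before iteration $t$ it fixes a law of $(v_t^+,v_t^-)$ for each possible pair $\mathbf x$. Let $V_t(\cdot|\mathbf x)$ be the resulting law of $v_t$. The algorithm then chooses $\mathbf x_t$, using its own past and fresh randomness, and the noise is drawn.

A *dependence profile* is a continuous, concave, nondecreasing function $\psi:[0,1]\to[0,1]$. We write $\varepsilon=\psi(1)$ and set $\psi(p)=\varepsilon$ for $p>1$. Concavity gives $\psi(p)\ge\varepsilon p$ on $[0,1]$.

**A.3** For all $t$, all pairs $\mathbf x,\mathbf x'$ and all Borel sets $S$,
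$$V_t(S|\mathbf x')\le V_t(S|\mathbf x)+\psi\big(V_t(S|\mathbf x)\big).$$

**A.4** $|v_t|\le\sigma$ for all $t$, where $\sigma>0$.

Two laws are called *$\psi$-close* if they satisfy the inequality of A.3 in both directions. By Jensen's inequality, a mixture of $\psi$-close pairs is a $\psi$-close pair.

The profile $\psi\equiv0$ means independence, and $\psi\equiv1$ permits any dependence. The profile $\min\{1,(\Gamma-1)p\}$ bounds likelihood ratios by $\Gamma$. The constant profile $\varepsilon$ bounds total variation distances by $\varepsilon$.

The minimax error is
$$R_n=\inf\ \sup\ \mathrm E\|\hat\theta-\theta_\star\|.$$
The infimum is over all randomized algorithms with $n$ iterations and output $\hat\theta$. The supremum is over all functions and noises satisfying A.1–A.4.

## 3 Algorithm

For $\lambda>0$ define the levels and their number
$$p_0=0,\qquad p_{k+1}=p_k+\psi(p_k)+\lambda,\qquad N(\lambda)=\min\{k:p_k\ge1\}.\tag{1}$$
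For real $m\ge1$ put
$$\lambda_m=\frac1{m\varepsilon+\sqrt m},\qquad N_m=N(\lambda_m),\qquad \Lambda_m=\ln(2+m\varepsilon^2),$$
and define the *effective noise level*
$$\bar\sigma_m=\frac{\sigma}{N_m}\sqrt{1+\frac q{\Lambda_m}}.\tag{2}$$

**Comparison with parameters $(m,T)$.** To estimate $\delta=f(x+h)-f(x-h)$, measure $T$ times at $x_t^\pm=x\pm\Delta_th$, where the $\Delta_t$ are fresh fair signs. Sort the numbers $Y_t=\Delta_t(y_t^+-y_t^-)$ as $Y_{(1)}\le\dots\le Y_{(T)}$. With the levels (1) for $\lambda=\lambda_m$, return
$$\hat\delta=\frac1{N_m}\sum_{k=0}^{N_m-1}\frac{Y_{(j_k)}+Y_{(T+1-j_k)}}2,\qquad j_k=\lfloor Tp_k\rfloor+1.\tag{3}$$
For $\psi\equiv0$ the levels are equally spaced, and (3) approximates the sample mean. For $\psi(p)=\varepsilon p$ they crowd towards the extreme observations.

**Gradient estimate with budget $m\ge m_0$.** The constants $C_0$ and $m_0$ are chosen in Section 5.2. Put
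$$r=2+\frac{\min\{q,\Lambda_m\}}{12},\qquad K=\lceil C_0qe^{5r}\rceil,\qquad T=\Big\lfloor\frac{mq}{lK}\Big\rfloor,\qquad\beta=\bar\sigma_m^{1/\gamma}.$$
Let $\kappa_1,\dots,\kappa_l$ solve the Vandermonde system
$$2\sum_{j=1}^l\kappa_jj^k=\mathbf 1\{k=1\},\qquad k=1,3,\dots,2l-1.$$
Draw independent standard Gaussian vectors $u_1,\dots,u_K\in\mathbb R^q$ and set $h_i=\beta u_i/\sqrt q$. For $i\le K$ and $j\le l$, let $\hat\delta_{ij}$ be the comparison of $x\pm jh_i$ with parameters $(T/r,T)$. Return
$$\hat g=\arg\min_g\sum_{i=1}^K\Big|\sum_{j=1}^l\kappa_j\hat\delta_{ij}-\langle g,h_i\rangle\Big|^r.\tag{4}$$
This is a convex problem. The estimate uses at most $mq$ iterations.

**Recursion.** Let $m=n/q$. If $\bar\sigma_m>1$, return $0$. Otherwise put $J=\lfloor\sqrt{m/(2m_0)}\rfloor$, $\hat\theta_0=0$ and
$$\hat\theta_i=\hat\theta_{i-1}-\frac{\mu}{M^2}\,\hat g_i,\qquad i=1,\dots,J,\tag{5}$$
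where $\hat g_i$ is computed at $\hat\theta_{i-1}$ with budget $m/(2(J+1-i)^2)$. Return $\hat\theta=\hat\theta_J$. Fewer than $n$ iterations are used in total.

## 4 Convergence

**Theorem 1.** Let $\psi$ be any dependence profile, let A.1–A.4 hold, and let $m=n/q\ge1$. Then, with constants depending only on $\gamma,\mu,M$:

1) $R_n\ge c\min\{1,\bar\sigma_m\}^{1-1/\gamma}$;

2) if $n\ge Cq\ln^2(2+1/\sigma)$, the algorithm of Section 3 satisfies
$$\mathrm E\|\hat\theta-\theta_\star\|\le C\min\{1,\bar\sigma_m\}^{1-1/\gamma},$$
and for this A.3 is needed only when $\mathbf x'$ is $\mathbf x$ with its two points exchanged;

3) for fixed $q,\sigma,\psi$, we have $R_n\to0$ if and only if $\psi(0)=0$;

4) along any sequence of problems, the ratio of $\bar\sigma_m$ to the classical level $\sigma q/\sqrt n$ stays bounded if and only if $\psi(1)=O(\sqrt{q/n})$.

Solving (1) gives the following orders, for $m\ge16$ and with absolute constants. The first row is the rate known from [5, 6, 7].

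| Profile $\psi(p)$ | Order of $\bar\sigma_m/\sigma$ |
|---|---|
| $0$ | $q/\sqrt n$ |
| $\varepsilon p$, with $m^{-1/2}\le\varepsilon\le1$ | $(\varepsilon/\Lambda_m)\sqrt{1+q/\Lambda_m}$ |
| $\min\{1,(\Gamma-1)p\}$, with $2\le\Gamma\le m$ | $(\ln\Gamma/\ln m)\sqrt{1+q/\ln m}$ |
| $\sqrt p$ | $(\ln\ln m)^{-1}\sqrt{1+q/\ln m}$ |
| $\varepsilon$ | $(\varepsilon+m^{-1/2})\sqrt{1+q/\Lambda_m}$ |
| $1$ | $\sqrt{1+q/\ln m}$ |

We turn to unbounded noise. *Uniform consistency* means that some sequence of algorithms has $\hat\theta\to\theta_\star$ in probability, uniformly over the admissible functions and noises.

**Theorem 2.** Let $q$ be fixed, let A.1–A.3 hold, and let $\psi(1)>0$. Then:

1) Suppose $\psi(0)=0$, and replace A.4 by
$$V_t(\{|v|>U(p)\}\,|\,\mathbf x)\le p\qquad\text{for all }t,\ \mathbf x\text{ and }p\in(0,1),$$
where $U$ is nonincreasing and $\inf U>0$. Uniform consistency is possible if and only if
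$$\liminf_{\lambda\to0}\frac{U(\lambda)}{N(\lambda)}=0.$$

2) If A.4 is replaced by $\mathrm E|v_t|^\rho\le\sigma^\rho$, with any $\rho,\sigma>0$, uniform consistency is impossible.

For bounded likelihood ratios $N(\lambda)$ is of order $\ln(1/\lambda)$. A Gaussian tail bound therefore suffices, and an exponential one does not. Statement 2) shows that under the moment condition of [1], independence cannot be relaxed to any nonzero profile.

The next result concerns imperfect generators of the Santha–Vazirani type [16].

**Corollary.** Fix $q$, $\sigma$ and $\Gamma>1$, and assume A.1, A.2 and A.4. Let $v_t$ be chosen first, with knowledge of the whole past. Let the algorithm then draw finitely many bits, their number determined by its past, and let it have no other randomness. Suppose only that each bit has conditional odds in $[1/\Gamma,\Gamma]$ given everything before it, including $v_t$. Then the minimax error is of order $(\ln n)^{-(1-1/\gamma)}$ as $n\to\infty$.

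**Remark.** If the algorithm is tuned to $\psi$ but A.3 holds only with $A\psi$, $A\ge1$, the bound in 2) of Theorem 1 is multiplied by at most a constant times $A$. Indeed, only the term $1$ in (9) below changes, to $\lceil A\rceil$. So the choice $\psi(p)=p$ is consistent under bounded noise for every finite $\Gamma$, known or not.

## 5 Proof

### 5.1 The levels and the comparison

Write $\omega(p)=p+\psi(p)$. For $\varepsilon>0$, let $\nu(\eta)$ be the least number of applications of $\omega$ that takes $\eta>0$ to a value at least $1$.

**Lemma 1.** The function $N$ is nonincreasing, and for $A\ge1$
$$\frac1{\varepsilon+\lambda}\le N(\lambda)\le\lceil1/\lambda\rceil,\qquad N(\lambda)\le\lceil A\rceil N(A\lambda).\tag{6}$$
If $\varepsilon>0$ and $0<\eta\le1$, then
$$\nu(\eta)\le2N(\varepsilon\eta),\qquad N(\varepsilon\eta^2)\le8N(\varepsilon\eta).\tag{7}$$

*Proof.* The map in (1) increases in both $p$ and $\lambda$, and each step adds between $\lambda$ and $\varepsilon+\lambda$. Also, $\lceil A\rceil$ steps with $\lambda$ go at least as far as one step with $A\lambda$. This gives (6).

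For $p\ge\eta$ we have $\varepsilon\eta\le\psi(p)$, so $\omega(p)+\varepsilon\eta\le\omega(\omega(p))$. By induction, the $k$th level for $\lambda=\varepsilon\eta$ is at most the $2k$th iterate of $\omega$ at $\eta$. This gives the first part of (7).

The levels for $\lambda=\varepsilon\eta^2$ reach $\eta^2$ within $\lceil1/\varepsilon\rceil$ steps. Concavity gives $\omega(\eta p)\ge\eta\omega(p)$, so they reach $\eta$ within $\nu(\eta)$ further steps, and $1$ within another $\nu(\eta)$. Finally, $\lceil1/\varepsilon\rceil\le2/\varepsilon\le4N(\varepsilon\eta)$ by (6). ∎

In a comparison, $Y_t=\delta+\xi_t$ with $\xi_t=\Delta_tv_t$. Let $V^\pm$ be the laws of $v_t$ for $\Delta_t=\pm1$. Given the past, the events $\xi_t\in S$ and $-\xi_t\in S$ have probabilities
$$\tfrac12V^+(S)+\tfrac12V^-(-S)\qquad\text{and}\qquad\tfrac12V^-(S)+\tfrac12V^+(-S).$$
Hence the conditional laws of $\xi_t$ and $-\xi_t$ are $\psi$-close. This is the only use of A.3 in the upper bound.

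**Lemma 2.** Let $Y_t=\delta+\xi_t$, where $|\xi_t|\le\sigma$ and the conditional laws of $\xi_t$ and $-\xi_t$ given the past are $\psi$-close. If $m\ge1$, $r\ge2$ and $T\ge rm$, then (3) satisfies
$$\|\hat\delta-\delta\|_{L^r}\le C\sigma/N_m$$
with an absolute constant.

*Proof.* Write $\lambda=\lambda_m$, $N=N_m$ and $\Phi(p)=\#\{0\le k<N:p_k<p\}$. For $p,p'\in[0,1]$ and an integer $j\ge0$,
$$0\le p'-p\le j(\psi(p)+\lambda)\quad\Longrightarrow\quad\Phi(p')-\Phi(p)\le j.\tag{8}$$
Indeed, if $k=\Phi(p)$, then $p\le p_k$, and so $p'\le p_k+j(\psi(p_k)+\lambda)\le p_{k+j}$.

Let $\hat F_\pm(x)=T^{-1}\#\{t:\pm\xi_t\le x\}$, and let $F_\pm(x)$ be the average over $t$ of the corresponding conditional probabilities. Since $\xi_{(j_k)}\le x$ exactly when $\hat F_+(x)>p_k$, and likewise for $-\xi$,
$$\hat\delta-\delta=\frac1{2N}\int_{-\sigma}^{\sigma}\big[\Phi(\hat F_-(x))-\Phi(\hat F_+(x))\big]\,dx .$$

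Fix $x$ and put $a=1/(4m\lambda)=(\varepsilon+m^{-1/2})/4\le1/2$. Then $ap\le\psi(p)+\lambda$ on $[0,1]$, because $a\le\varepsilon$ when $\varepsilon\ge m^{-1/2}$, and $a\le\lambda$ otherwise.

An indicator $I$ with conditional mean $p$ satisfies $\mathrm E\{e^{\pm aI}\mid\text{past}\}\le e^{(\pm a+a^2)p}$. So for either pair $(\hat F,F)$,
$$\mathrm E\exp\{\pm aT(\hat F-F)-a^2TF\}\le1.$$
Put $X=(|\hat F-F|-aF)_+/\lambda$. Since $aT\lambda\ge r/4$, we get $\mathrm P\{X>s\}\le2e^{-rs/4}$, and hence $\|X\|_{L^r}\le C$.

With $p=\min\{F,\hat F\}$ we have $F\le p+|\hat F-F|$. Therefore
$$|\hat F-F|\le2ap+2\lambda X\le(2+2X)(\psi(p)+\lambda).$$
Also $|F_+-F_-|\le\psi(\min\{F_+,F_-\})$, since averaging preserves $\psi$-closeness. Three applications of (8) give
$$|\Phi(\hat F_-)-\Phi(\hat F_+)|\le(3+2X_-)+1+(3+2X_+).\tag{9}$$
Minkowski's integral inequality completes the proof. ∎

### 5.2 The upper bound

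We use two standard facts.

- For a standard Gaussian vector $u$, a $C^1$ function $G$ and $r\ge2$, one has $\|G(u)-\mathrm EG(u)\|_{L^r}\le C\sqrt r\,\big\|\|\nabla G(u)\|\big\|_{L^r}$ [18].
- For $K$ independent identically distributed points in $\mathbb R^q$, the largest deviation between the empirical and the true measure of a half-space exceeds $C\sqrt{q/K}+s$ with probability at most $e^{-2Ks^2}$. This is the Vapnik–Chervonenkis bound combined with the bounded differences inequality [19].

**Lemma 3.** For suitable $C_0,m_0$, every $m\ge m_0$, every $x$ and any past,
$$\mathrm E\|\hat g-\nabla f(x)\|\le C\bar\sigma_m^{1-1/\gamma}.$$

*Proof.* *Comparison errors.* Let $H=m\varepsilon^2$ and $m'=T/r$. Since $e^{6r}\le e^{12}\sqrt{2+H}$, for $m_0$ large in terms of $C_0$ and $l$ we have
$$m'\ge cm/\sqrt{2+H}\ge1.$$
If $H\le1$, then $\lambda_{m'}\le C\lambda_m$. If $H>1$, then $\lambda_{m'}\le C\varepsilon H^{-1/2}$ and $\lambda_m\ge\varepsilon/(2H)$. In both cases $N_m\le CN_{m'}$, by (6) and, in the second case, (7) with $\eta=H^{-1/2}$. By Lemma 2, each $\hat\delta_{ij}$ has error at most $C\sigma/N_m$ in $L^r$.

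*Taylor remainder.* By A.2 and the choice of the $\kappa_j$,
$$\sum_j\kappa_j\big(f(x+jh)-f(x-jh)\big)=\langle\nabla f(x),h\rangle+G(h),$$
where $G$ is odd and $\|\nabla G(h)\|\le C\|h\|^{\gamma-1}$. As $r\le3q$, the $L^r$ norm of $(\|u_i\|/\sqrt q)^{\gamma-1}$ is at most $C$. The first fact gives $\|G(h_i)\|_{L^r}\le C\beta^\gamma\sqrt{r/q}$. Thus the residuals $d_i=\sum_j\kappa_j\hat\delta_{ij}-\langle\nabla f(x),h_i\rangle$ satisfy
$$\|d_i\|_{L^r}\le C\big(\beta^\gamma\sqrt{r/q}+\sigma/N_m\big).\tag{10}$$

*The design.* Put
$$Q=r^{-1/2}\min_{\|b\|=1}\Big(\frac1K\sum_i|\langle b,u_i\rangle|^r\Big)^{1/r}.$$
Each half-space $\{u:\langle b,u\rangle\ge\sqrt r\}$ has Gaussian measure at least $e^{-2r}$. If $C_0$ is large, the second fact shows that all of them have empirical measure at least $e^{-2r}/2$, except with probability $e^{-qr}$. Outside this exceptional event, $Q\ge e^{-3}$.

Let $\mathsf U$ be the matrix with rows $u_i$. Since $r\ge2$, we always have $Q^{-2}\le rK\operatorname{tr}(\mathsf U^{\mathsf T}\mathsf U)^{-1}$. Each diagonal entry of this inverse is distributed as $1/\chi^2_{K-q+1}$, so $\|Q^{-2}\|_{L^2}\le Crq$. Therefore
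$$\mathrm EQ^{-2}\le e^6+Crq\,e^{-qr/2}\le C.$$

*The fit.* Optimality in (4) and the triangle inequality give
$$\beta\sqrt{r/q}\;Q\,\|\hat g-\nabla f(x)\|\le2\Big(\frac1K\sum_i|d_i|^r\Big)^{1/r}.$$
By the Cauchy–Schwarz inequality and (10),
$$\mathrm E\|\hat g-\nabla f(x)\|\le C\Big(\beta^{\gamma-1}+\frac{\sigma\sqrt{q/r}}{\beta N_m}\Big)\le C\big(\beta^{\gamma-1}+\bar\sigma_m/\beta\big).$$
It remains to substitute $\beta=\bar\sigma_m^{1/\gamma}$. ∎

*Proof of 2) in Theorem 1.* We may assume $\bar\sigma_m\le1$. By A.1 and A.2, a step (5) with the exact gradient multiplies the distance to $\theta_\star$ by at most $\alpha=\sqrt{1-\mu^2/M^2}<1$.

For $1\le A\le m$ we have $\lambda_{m/A}\le A\lambda_m$ and $\Lambda_{m/A}\ge\Lambda_m/A$. So (6) gives $\bar\sigma_{m/A}\le2A^{3/2}\bar\sigma_m$. Lemma 3 now yields
$$\mathrm E\|\hat\theta_J-\theta_\star\|\le\alpha^J+C\bar\sigma_m^{1-1/\gamma}\sum_{j\ge1}\alpha^{j-1}j^3.$$
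By (6), $\bar\sigma_m\ge\sigma/(4m)$. Also $\alpha^J\le Ce^{-c\sqrt m}$. The condition on $n$ therefore gives $\alpha^J\le C\bar\sigma_m\le C\bar\sigma_m^{1-1/\gamma}$. ∎

### 5.3 A noise that hides small shifts

**Lemma 4.** Let $m\ge1$. There are pairwise $\psi$-close laws $W_y$, $y\in\mathbb R$, on $[-\sigma,\sigma]$ and a law $W_*$ with the following property. Let $\mathcal K(y)$ be the Kullback–Leibler divergence of the law of $y+v$, $v\sim W_y$, from $W_*$, and let $b=|y|/\sigma$. Then, with absolute constants,

(i) $\mathcal K(y)\le C/m$ if $b\le1/(8N_m)$;

(ii) $\mathcal K(y)\le C(1/m+b^2+mb^4)$ if $b\le1$;

(iii) $\mathcal K(y)\le\ln m+b+4$ for all $y$.

*Proof.* Write $\lambda=\lambda_m$ and $N=N_m$.

*Two laws on the integers.* Put $A_k=A_{2N-1-k}=\psi(p_k)$ for $0\le k<N$, and $A_k=0$ elsewhere. Put
$$B_k=\lambda\big(1-\operatorname{dist}(k,[0,2N])/N\big)_+^2,\qquad Z=\sum_k(A_k+B_k)\ge2p_N\ge2,$$
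$$P^0_k=(A_k+B_k)/Z,\qquad P^1_k=(A_{k-1}+B_k)/Z.$$
Both laws are supported on $\{k:|k-N|<2N\}$.

We check that they are $\psi$-close. The difference $A_k-A_{k-1}$ equals $\psi(0)$ for $k=0$, equals $\psi(p_k)-\psi(p_{k-1})$ for $1\le k<N$, and is nonpositive otherwise. For a set $S$ of integers, the intervals $[p_{k-1},p_k]$ with $k\in S$, $1\le k<N$, do not overlap. Their total length $L$ is at most $ZP^1(S)$, because $p_k-p_{k-1}=A_{k-1}+B_k$. By concavity, the increments of $\psi$ over them sum to at most $\psi(L)-\psi(0)$. Hence
$$P^0(S)-P^1(S)\le\psi(L)/Z\le\psi(L/Z)\le\psi(P^1(S)).\tag{11}$$
The reflection $k\mapsto2N-k$ exchanges $P^0$ and $P^1$, which gives the other direction.

Let $\tilde P^0_k=(A_{k-1}+B_{k-1})/Z$ be $P^0$ shifted by one, and let $\bar P=(\tilde P^0+P^1)/2$. The divergence of either $\tilde P^0$ or $P^1$ from $\bar P$ is at most the $\chi^2$ divergence, and this is at most
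$$\frac1{2Z}\sum_k\frac{(B_k-B_{k-1})^2}{B_k+B_{k-1}}\le\frac1Z\sum_k\big(\sqrt{B_k}-\sqrt{B_{k-1}}\big)^2\le\frac\lambda N\le\lambda(\varepsilon+m^{-1/2})=\frac1m.\tag{12}$$

*The noise.* Put $a=\sigma/(4N)$. Let $y_0$ be the point of $[-a/2,a/2]$ nearest to $y$, and let $h=y_0/a+1/2\in[0,1]$. Draw a dither $\zeta$ uniformly from $[0,1)$. Draw $X$ from $P^1$ if $\zeta+h<1$, and from $P^0$ otherwise. Independently draw $\zeta'$ with density $\varphi(s)=2\cos^2(\pi s)$, $|s|\le1/2$. Let $W_y$ be the law of
$$v=a(X-N+\zeta)+\sigma\zeta'.$$
Then $|v|\le\sigma$. Conditioning on $(\zeta,\zeta')$ shows that the laws $W_y$ are pairwise $\psi$-close.

*The divergence.* We have
$$y+v=a(X+\zeta+h)-a(N+\tfrac12)+\sigma(\zeta'+b'),\qquad b'=(y-y_0)/\sigma.$$
Here $|b'|\le b$, and $b'=0$ in case (i).

The fractional part of $X+\zeta+h$ is uniform. Given that part, the integer part has law $P^1$ or $\tilde P^0$. By (12), the law of $X+\zeta+h$ has divergence at most $1/m$ from the convolution of $\bar P$ with the uniform law on $[0,1)$.

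We compare the density $\varphi(\cdot-b')$ of $\zeta'+b'$ with
$$\varphi_*(s)=\Big(1-\frac1{2m}\Big)\varphi(s)+\frac{e^{-|s|}}{4m}.$$
First, $\int(\varphi-\varphi_*)^2/\varphi_*\le1/m$. Second, $\sqrt\varphi$ is Lipschitz on $\mathbb R$, so
$$(\varphi(s-b')-\varphi(s))^2\le C(b^2\varphi(s)+b^4).$$
For $b\le1$ the left side vanishes outside $[-3/2,3/2]$, and on that interval $\varphi_*\ge\varphi/2+c/m$. So the $\chi^2$ divergence of $\varphi(\cdot-b')$ from $\varphi_*$ is at most $C(1/m+b^2+mb^4)$. Third, for every $b$ the ratio of these two densities is at most $8me^{b+1/2}$.

Define $W_*$ by replacing the two independent terms $X+\zeta+h$ and $\zeta'+b'$ with independent variables having their reference laws. The data processing inequality gives (i)–(iii). ∎

### 5.4 The lower bound

An algorithm that has learned a little about $f$ can aim its measurements where the shift is too large to hide. The noise will therefore hide only the difference between $f$ and a public guess, which it occasionally corrects. The main step is to show that these corrections reveal little information.

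*The functions.* Write $N=N_m$ and $\Lambda=\Lambda_m$. With a small constant $c_1\le1$, put
$$\beta=\min\{1,\bar\sigma_m\}^{1/\gamma},\qquad\tau=c_1\beta^\gamma/\sqrt q,\qquad\mu_0=(\mu+M)/2.$$
Let $\chi(x)=\frac12x\chi_0(\|x\|^2)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. For $z\in[-1,1]^q$ define
$$f_z(x)=\frac{\mu_0}2\|x\|^2+\tau\langle z,\chi(x/\beta)\rangle.$$

The derivatives of $\chi$ up to order $l+1$ have operator norms bounded independently of $q$. So the second term has Hessian of norm at most $Cc_1\beta^{\gamma-2}$, and its $l$th derivative has Hölder constant at most $Cc_1$ for the exponent $\gamma-l$. For small $c_1$, therefore, $f_z$ satisfies A.1 and A.2, with
$$\theta_\star=-\frac{\tau z}{2\mu_0\beta},\qquad\|\theta_\star\|\le\beta/2.\tag{13}$$
Let $z$ be uniform on the cube. We may condition on the algorithm's randomness and treat the algorithm as deterministic.

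*The noise.* Start from the guess $\bar z_0=0$. For a pair $\mathbf x$ put
$$e(\mathbf x)=\chi(x^+/\beta)-\chi(x^-/\beta),\qquad s_t(\mathbf x)=\langle z-\bar z_{t-1},e(\mathbf x)\rangle,\qquad V_t(\cdot|\mathbf x)=W_{\tau s_t(\mathbf x)}.$$
Note that $\|e(\mathbf x)\|\le1$. Let $v_t^-$ be an independent centred normal variable of variance $n$, and let $v_t^+=v_t^-+v_t$. By Lemma 4, A.3 and A.4 hold.

Write $s_t=s_t(\mathbf x_t)$. Call $s$ *exposed* if $\tau|s|>\sigma/(8N)$, and put
$$\varpi(s)=\mathbf 1\{s\text{ is exposed}\}\,\min\{1,e^{s^2/100}/m\}.$$
After iteration $t$, independently with probability $\varpi(s_t)$, the noise source publishes $k_t$, the value of $s_t$ rounded towards zero. Otherwise it publishes $k_t=0$. It then sets $\bar z_t=\bar z_{t-1}+k_te(\mathbf x_t)$. Since $k_ts_t\ge k_t^2$,
$$\|z-\bar z_t\|^2\le\|z-\bar z_{t-1}\|^2-k_t^2.\tag{14}$$
In particular, $s_t^2\le q$ at all times.

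By (2), $\tau\le c_1(\sigma/N)\sqrt{2/\min\{q,\Lambda\}}$. So an exposed $s_t$ satisfies $128c_1^2s_t^2>\min\{q,\Lambda\}$. For small $c_1$, since $s_t^2\le q$, this forces
$$\ln2\le\Lambda<128c_1^2s_t^2.\tag{15}$$
By decreasing $c_1$ we can thus make every exposed $|s_t|$ larger than any given absolute constant.

*Information in one iteration.* Given the earlier observations and publications, $y_t^+-y_t^-$ equals a known number plus $\tau s_t+v_t$. We claim that, for $s=s_t$,
$$\mathcal K(\tau s)\le C/m+\varpi(s)s^2/50.\tag{16}$$
If $s$ is not exposed, this is (i) of Lemma 4.

Let $s$ be exposed, and put $b=\tau|s|/\sigma\le|s|/N$. By (6), $m/N^2\le m(\varepsilon+m^{-1/2})^2\le2e^\Lambda$. With (15) and small $c_1$ this gives
$$mb^2\le2s^2e^\Lambda\le e^{s^2/300}.$$
If $e^{s^2/100}\le m$, then $b\le1$ and $C(b^2+mb^4)\le e^{s^2/100}/m=\varpi(s)$, so (ii) gives (16). Otherwise $\varpi(s)=1$, and (iii) gives $\mathcal K(\tau s)\le s^2/100+|s|+4\le s^2/50$. This proves (16).

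Next compare the law of $k_t$ with the law that gives mass $2^{-|k|-2}/m$ to each $k\ne0$ and mass $1-1/(2m)$ to $0$. The divergence is at most
$$1/m+\varpi(s)\big(s^2/100+|s|+2\big)\le1/m+\varpi(s)s^2/50.$$
Finally, the divergence of the law of $y_t^-$ from its law under $z=0$ is at most $1/(8n)$.

*Total information.* Let $I$ be the mutual information between $z$ and all observations and publications. Given $z$ and the past, the three variables just considered are independent, and their reference laws do not involve $z$. The chain rule gives
$$I\le Cq+\frac1{25}\sum_t\mathrm E\{\varpi(s_t)s_t^2\}\le Cq+\frac4{25}\,\mathrm E\sum_tk_t^2<\infty.\tag{17}$$
On the other hand, $\mathrm E\exp\{\langle z,w\rangle-\|w\|^2/2\}\le1$ for every fixed $w\in\mathbb R^q$. By (14) and the Donsker–Varadhan inequality,
$$\mathrm E\sum_tk_t^2\le\mathrm E\{2\langle z,\bar z_n\rangle-\|\bar z_n\|^2\}\le2I.$$
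Together with (17), this gives $I\le Cq$.

*Proof of 1) in Theorem 1.* A ball of radius $c_2\sqrt q$ has prior mass at most $(3c_2)^q$. By Fano's inequality, any estimate $\hat z$ satisfies
$$\mathrm P\{\|\hat z-z\|\le c_2\sqrt q\}\le\frac{I+\ln2}{q\ln(1/(3c_2))}\le\frac12$$
if $c_2$ is small. By (13), $R_n\ge c\tau\sqrt q/\beta\ge c\beta^{\gamma-1}$. ∎

*Proof of 3) and 4).* If $\psi(0)>0$, then $N_m\le\lceil1/\psi(0)\rceil$, so $\bar\sigma_m$ stays away from zero. If $\psi(0)=0$, each fixed level $p_k$ tends to zero with $\lambda$, so $N_m\to\infty$. Statements 1) and 2) now give 3).

The ratio in 4) equals $(\sqrt m/N_m)\sqrt{1/q+1/\Lambda_m}$. Put $H=m\varepsilon^2$. By (6), the ratio is at most $2(1+\sqrt H)$. For $\varepsilon>0$, the bound $\psi(p)\ge\varepsilon p$ gives $p_k\ge\lambda_m((1+\varepsilon)^k-1)/\varepsilon$ for $k\le N_m$, and hence $N_m\le C\Lambda_m/\varepsilon$. So the ratio is at least $c\sqrt H/\ln^{3/2}(2+H)$, which tends to infinity with $H$. ∎

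### 5.5 Unbounded noise and imperfect generators

In this subsection the constants may depend on all fixed parameters.

*Proof of Theorem 2: sufficiency.* Fix a small $\lambda$, and choose $m$ with $\lambda_m=\lambda$. Put $N=N(\lambda)$ and $\sigma'=U(\lambda/2)$. In (3), average only the terms with $1\le k\le N-2$. Their levels lie in $[\lambda,1-\lambda)$.

For the analysis, clip each $\xi_t$ to $[-\sigma',\sigma']$. The clipped variables satisfy the hypothesis of Lemma 2 with $\sigma'$ in place of $\sigma$. As $T\to\infty$, Azuma's inequality shows that fewer than $T\lambda$ values are clipped, with probability tending to one uniformly. On this event, clipping does not change the retained order statistics. For the clipped data, dropping two terms changes the average by at most $4\sigma'/N$.

Hence, outside an event of vanishing probability, the error is bounded by a variable whose mean is at most
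$$C\sigma'/N\le2C\,U(\lambda/2)/N(\lambda/2).$$
By assumption this can be made arbitrarily small. So every difference $f(x)-f(0)$ can be estimated uniformly consistently. By A.1 and A.2,
$$\frac\mu2\|x-\theta_\star\|^2\le f(x)-f(\theta_\star)\le\frac M2\|x-\theta_\star\|^2.$$
Minimizing the estimates over a finite net of the unit ball, refined slowly enough, therefore gives uniform consistency.

*Necessity.* If the lower limit is positive, then $U(\lambda)\ge cN(\lambda)$ on $(0,1)$. By (6) and (7), $\nu(\lambda)\le CU(\lambda)$.

Define $\bar p_k$ for $k\le0$ by $\bar p_0=1$ and $\omega(\bar p_{k-1})=\bar p_k$. Then $\bar p_{-j}\le(1+\varepsilon)^{-j}$. Put $A_k=A_{-1-k}=\psi(\bar p_k)$ for $k\le-1$. These numbers sum to $2$. The laws $P^0_k=A_k/2$ and $P^1_k=A_{k-1}/2$ are $\psi$-close, by the argument for (11) with $\lambda=0$.

For $|y|\le a/2$, draw $\zeta$ and $X$ as in Lemma 4, and put $v=a(X+\zeta)$. Now $P^1$ is exactly the shift of $P^0$, so the law of $y+v$ does not depend on $y$. Moreover,
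$$\mathrm P\{|v|>a(j+1)\}\le\bar p_{-j}.\tag{18}$$
Taking $j=\nu(\lambda)$, for which $\bar p_{-j}\le\lambda$, shows that the tail condition holds when $a$ is small.

Take $f_0$ and $f_z$ from Section 5.4, with $z\ne0$, $\beta=1$ and $0<\tau\sqrt q\le\min\{c_1,a/2\}$. Use the noise just constructed with $y=0$ and $y=\tau\langle z,e(\mathbf x)\rangle$ respectively, and take $v_t^-$ as before. The differences $y_t^+-y_t^-$ have the same conditional law under both functions. The values $y_t^-$ contribute total divergence at most $1/8$. So the two experiments are within total variation $1/4$ for every $n$, while their minimum points are fixed and distinct. This proves 1).

For 2), use the same construction with the profile $\varepsilon p\le\psi(p)$. By (18), $v/a$ has exponential tails, so the moment condition holds for small $a$. ∎

*Proof of the Corollary.* Let $\psi(p)=\min\{1,(\Gamma-1)p\}$, so that $N_m$ is of order $\ln(2+m)$.

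For the upper bound, use one bit for each sign $\Delta_t$. Given the past, $\mathrm P\{-\xi_t\in S\}\le\Gamma\,\mathrm P\{\xi_t\in S\}$, so Lemma 2 applies. Replace (4) by the coordinate estimates $\beta^{-1}\sum_j\kappa_j\hat\delta_{ij}$, where $\hat\delta_{ij}$ compares the two points at distance $j\beta$ from $x$ along the $i$th axis. Take $T=\lfloor m/l\rfloor$ and comparison parameters $(T/2,T)$. For fixed $q$ the mean gradient error is at most $C(\beta^{\gamma-1}+\sigma/(\beta N_m))$. This is the conclusion of Lemma 3, and the analysis of (5) is unchanged.

For the lower bound, run the algorithm with fair bits against the noise of Section 5.4. By Bayes' formula, given the past and $v_t$, the probabilities of any two strings of current bits differ by a factor of at most $\Gamma$. As observed in [17], each bit of such a string has conditional odds in $[1/\Gamma,\Gamma]$. The same joint law is therefore produced by drawing $v_t$ first and then using an admissible generator. Statement 1) of Theorem 1 applies. ∎

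## 6 Conclusions

For bounded additive noise, the exact condition for uniform consistency is $\psi(0)=0$, which is much weaker than independence. The cost of dependence is given by the step count (1) and the dimension factor in (2). An algorithm built from sorting, a convex fit and gradient steps attains it. Under a moment bound alone, no dependence of this type can be tolerated.

The algorithm needs $\sigma$, $\psi$ and the constants of A.1 and A.2, and we have not determined how the minimax error depends on $M/\mu$. Adaptation to an unknown profile remains open, as does the exact asymptotic constant.
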